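# The Limits of Mean Field Q-Learning: Nash on Bipartite Graphs, Correlated Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean field $Q$-learning (MF-$Q$), each agent responds to the mean action of its neighbors. Since the agents move simultaneously, the mean action available to them is one round old. We ask what can be learned when the $Q$-table is indexed by this delayed quantity, and answer the question for pairwise games on every connected graph. On a bipartite graph the delayed mean action is useless: the fixed points are exactly those of independent $Q$-learning. On any other graph it can replace a mediator. If actions may be duplicated and rewards perturbed arbitrarily little, the low-temperature outcomes form an explicit polytope. This polytope is the whole set of correlated equilibria when no neighborhood contains another. Each of its points is approximated by a stable fixed point, which MF-$Q$ reaches with positive probability from any initialization. We also show that on the square-lattice Ising model the fixed points solve the Curie–Weiss equations and never give the Gibbs measure.

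## 1. Introduction

Multi-agent reinforcement learning becomes hard when the joint action space is large. Yang et al. (2018) address this by letting each agent summarize its neighbors by their mean action. They state that MF-$Q$ converges to a Nash $Q$-value under a strong assumption on every stage game met in training. They also report that it reproduces the phase transition of the Ising model.

An agent cannot see the current mean action before it moves, so it uses the previous one. This delay is usually treated as a source of error (Subramanian et al., 2022). It is also a source of information. The previous mean action is a private signal, and the signals of different agents are correlated in a way that their own policies determine. How much correlation can learning build from these signals?

In this paper, we show that the answer depends on whether the interaction graph has an odd cycle. Without one, the agents act independently at every fixed point. With one, stable fixed points can carry out a secret-sharing protocol that samples a correlated equilibrium and tells each agent what to play. The agents are myopic, they do not observe their own last action, and they have no common randomness. We characterize the attainable outcomes exactly in both cases. We then determine the fixed points for the Ising model, and give a small game with identical agents in which MF-$Q$ can converge outside the convex hull of the Nash equilibria.

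## 2. Preliminary

### 2.1. Pairwise Game

Let $G$ be a connected simple graph on $N\ge2$ agents, with neighborhoods $\mathcal N(j)$ of size $N^j$. Agent $j$ has a finite set $\mathcal A^j$ of actions, encoded as one-hot vectors in a common space. A *pairwise game* $\Gamma$ has rewards

$$r^j(a^j,\bar a^j)=\frac1{N^j}\sum_{k\in\mathcal N(j)}u^j(a^j,a^k),\qquad \bar a^j=\frac1{N^j}\sum_{k\in\mathcal N(j)}a^k .$$

The reward is linear in $\bar a^j$, so the mean field approximation is exact.

We write $\mathrm{NE}$ and $\mathrm{CE}$ for the Nash and correlated equilibria of $\Gamma$, viewed as laws of a joint action $x$. Define

$$\mathcal D(j)=\{l:\mathcal N(l)\subseteq\mathcal N(j)\}.$$

This set contains $j$ and no neighbor of $j$. Let $\mathrm{CE}_G$ be the polytope of laws under which

$$\mathbb E\,r^j(x^j,\bar x^j)\ \ge\ \mathbb E\,r^j\big(f(x^{\mathcal D(j)}),\bar x^j\big)\tag{1}$$

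for every $j$ and every map $f$ into $\mathcal A^j$. Thus $j$ is willing to play $x^j$ even when told the actions of all agents in $\mathcal D(j)$.

We have $\mathrm{NE}\subseteq\mathrm{CE}_G\subseteq\mathrm{CE}$. If no neighborhood contains another, then $\mathrm{CE}_G=\mathrm{CE}$. This holds for complete graphs, odd cycles and square tori of odd side.

### 2.2. Mean Field $Q$-learning

We study the stateless rule in Appendix C.2 of Yang et al. (2018), whose table is indexed by the previous mean action. (Their Algorithm 1 stores the current mean action for training, which is a different rule.)

Fix an inverse temperature $\beta>0$, an initial table and an initial joint action. In round $t$, agent $j$ observes the *signal* $s=\bar a^j_{t-1}$. Independently of the others, it draws $a^j_t$ with probability proportional to $\exp(\beta Q^j(a^j_t,s))$. It then updates

$$Q^j(a^j_t,s)\leftarrow Q^j(a^j_t,s)+\tfrac1n\big[r^j(a^j_t,\bar a^j_t)-Q^j(a^j_t,s)\big],\tag{2}$$

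where $n$ counts the visits to this entry. Let $Q_t$ be the table after round $t$.

For a frozen table $Q$, joint actions form a Markov chain $P_Q$ with positive entries. Let $\Pi(Q)$ be the stationary law of two consecutive joint actions $(a_-,a)$, and define

$$(\mathcal HQ)^j(y,s)=\mathbb E_{\Pi(Q)}\big[r^j(y,\bar a^j)\mid\bar a^j_-=s\big].\tag{3}$$

A *fixed point* is a table with $\mathcal HQ=Q$, and its *outcome* is the stationary law of $a$. It is *attracting* if the Jacobian of $\mathcal H$ at $Q$ has spectral radius less than one.

**Lemma 1.** *Almost surely, if $Q_t$ converges, then its limit is a fixed point and the empirical law of play converges to the outcome of that fixed point. From every initialization, $Q_t$ converges to any given attracting fixed point with positive probability.*

*Proof.* See Appendix A. ∎

## 3. The Limits of MF-$Q$

### 3.1. Bipartite Graphs

A *logit equilibrium* is a product law $p$ with $p^j(y)\propto\exp(\beta\,\mathbb E_p\,r^j(y,\bar a^j))$. These are the rest points of independent Boltzmann $Q$-learning (Leslie & Collins, 2005).

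**Theorem 1.** *If $G$ is bipartite, then $\mathcal HQ$ does not depend on the signal, for any $Q$. The fixed points are exactly the tables $Q^j(y,s)=\mathbb E_p\,r^j(y,\bar a^j)$ with $p$ a logit equilibrium, and the outcome of such a table is $p$.*

*Proof.* Let $U$ and $U'$ be the two sides. Start $P_Q$ from a deterministic joint action. The sequences

$$(a^U_0,a^{U'}_1,a^U_2,\dots)\qquad\text{and}\qquad(a^{U'}_0,a^U_1,a^{U'}_2,\dots)$$

are independent, because each term is drawn using only the preceding term of its own sequence. The means $\bar a^j_{t-1}$ and $\bar a^j_t$ are functions of different sequences. Letting $t\to\infty$ shows that $\bar a^j_-$ and $\bar a^j$ are independent under $\Pi(Q)$, so the conditioning in Eq. (3) has no effect.

A fixed point therefore ignores the signal. For a table that ignores the signal, the actions are independent, and $\mathcal HQ=Q$ is the logit equation. ∎

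### 3.2. Refinements of a Game

On other graphs, the information in a signal depends on how many distinguishable actions there are. We therefore allow actions to be duplicated.

An *$\epsilon$-refinement* of $\Gamma$ is a pairwise game on $G$ with action sets $\mathcal A^j\times\mathcal L^j$. The finite label sets $\mathcal L^j$ are disjoint, and every reward is within $\epsilon$ of the reward of the underlying joint action in $\Gamma$. Because the label sets are disjoint, the mean action identifies each neighbor's action, and any sum of edge terms is a pairwise reward. The outcome of a fixed point of a refinement means the law of the underlying joint action.

Let $\mathcal O(\Gamma)$ be the set of limits of outcomes of fixed points of $\epsilon_n$-refinements at inverse temperatures $\beta_n$, where $\epsilon_n\to0$ and $\beta_n\to\infty$. Our goal is to determine this set.

We first replace a point of $\mathrm{CE}_G$ by a strict equilibrium whose recommendations can be read from *shares* displayed by the neighbors.

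**Lemma 2.** *Let $\mu\in\mathrm{CE}_G$ and $\epsilon>0$. There exist an $\epsilon$-refinement with action sets $\Theta^j$ and rewards $r'^j$, a law $\nu$ of full support on a finite product $\mathcal Z=\prod_k\mathcal Z^k$, maps $\vartheta^j$ and a number $\eta\in(0,1)$ with the following properties.*

*Draw shares $z\sim\nu$ and put $\theta^j=\vartheta^j(z^{\mathcal N(j)})\in\Theta^j$. For each $k$, independently draw a witness $w^k$ from*

$$W(\cdot\mid z^k)=\eta\,\delta_{z^k}+(1-\eta)\,\mathrm{Unif}(\mathcal Z^k).$$

1. *The law of the joint action underlying $\theta$ is within $\epsilon$ of $\mu$ in total variation.*
2. *Given any values of $z^{\mathcal N(j)}$ and of any subfamily of the witnesses, $\theta^j$ uniquely maximizes the conditional expectation of $r'^j(\cdot,\bar\theta^j)$.*

*Proof.* See Appendix B. ∎

### 3.3. Implementation

Suppose that $G$ is not bipartite, and fix the objects of Lemma 2. We build a refinement in which the agents sample and display the shares themselves.

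At a fixed point, an agent reacts to a message only if it predicts something about the neighbors' simultaneous actions. Every message must therefore be accompanied by a correlated message at a neighbor. We attach a correlated bit to each new sample, and use an odd cycle to bring two copies of the sample to adjacent agents.

**Symbols.** A *symbol* is a triple $c=(\sigma,z,\kappa)\in\{\pm1\}\times\mathcal Z\times\{\pm1\}$. Fix an injective map $g:\{\pm1\}\times\mathcal Z\to(0,1)$. Then $\psi(c)=\kappa\,g(\sigma,z)$ is injective too. For a bit $b=\pm1$, define

$$V(c\mid b)=\tfrac14\,\nu(z)\,\big(1+b\,\psi(c)\big).$$

For either value of $b$, the pair $(\sigma,z)$ has law $\mathrm{Unif}\otimes\nu$. If $b$ is uniform, then

$$\mathbb E[b\mid c]=\psi(c),\qquad\mathbb E[\kappa\mid b]=\bar g\,b,\qquad\text{where }\bar g=\mathbb E\,g>0.\tag{4}$$

**Registers.** An action is a tuple of *registers*, all of which are set in every round. A register is *visible* to $j$ if a neighbor of $j$ holds it. Each register $\rho$ has a reward term $f_\rho$, and an agent's reward is $\beta^{-1}$ times the sum of the terms of its registers.

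Except for the play registers defined below, registers come in pairs of *partners*, held at the two ends of an edge. The term of a paired register depends on the current values of the pair. Each paired register also has a *source*, which is a register of the preceding stage that is visible to its holder.

Let $v_i$, with $i\in\mathbb Z_{2h+3}$ and $h\ge0$, be a shortest odd cycle. It has no chords. List the edges of $G$ as $e_1,\dots,e_M$, so that $e_1=\{v_{h+1},v_{h+2}\}$ and every later edge meets an earlier one. The registers are divided into $L=h+M+2$ cyclically ordered *stages*

$$D\to T_0\to\dots\to T_h\to B_1\to\dots\to B_M\to D .$$

Put $K=\sqrt\beta$, and let $\Lambda$ be a large constant.

* **Deal, $D$.** Each agent $k$ holds a share register, paired with a witness register at some neighbor. Their terms are $\Lambda K\,\mathbf 1\{z^k=w^k\}$ and $\log W(w^k\mid z^k)$, respectively. In addition, a bit at $v_0$ is paired with a symbol at $v_1$. Their terms are $\Lambda K\,b\kappa$ and $\log V(c\mid b)$.

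* **Travel, $T_r$.** For $i\in\{r,-r\}$, a symbol at $v_i$ is paired with a bit at $v_{i+1}$. Their terms are $-\Lambda K(\psi(c)-b)^2$ and $\Lambda K\,b\kappa$. Since the cycle has no chords and $r\le h$, each holder sees exactly one bit or symbol register of the preceding stage. That register has the same type as its own, and is its source.

* **Play, within $T_0$.** Each agent $j$ holds an unpaired register $\theta^j\in\Theta^j$ with term $\beta\,r'^j(\theta^j,\bar\theta^j)$. It determines the agent's underlying action in $\Gamma$.

* **Broadcast, $B_i$.** Each of $e_1,\dots,e_i$ carries a pair of symbol registers. Number all broadcast registers $\rho=1,2,\dots$, stage by stage. The term of register $\rho$ is $3^{-\rho}K$ if it equals its partner, and zero otherwise.

In $B_1$, the sources of $v_{h+1}$ and $v_{h+2}$ are the symbols at $v_h$ and at $v_{h+3}=v_{-h}$, respectively. This step uses the odd length of the cycle.

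In $B_2,\dots,B_M$ and $D$, sources follow a *reading rule*. If some register of the preceding stage is visible to both holders of a pair, both read the first such register. Otherwise each reads the first register of that stage visible to it. The ordering of the edges ensures that one exists.

Call this game $\Gamma_\beta$. Its action sets do not depend on $\beta$, and its rewards are within $O(\beta^{-1/2})$ of $r'^j$. It is therefore a $2\epsilon$-refinement of $\Gamma$ for large $\beta$.

**Intended behavior.** The following table gives an *ideal logit* $\phi^0_\rho(y,s)$ for each value $y$ of each register. A hat marks a value read from the source in the previous round. For the bit in $D$, put $\hat b=\hat\sigma$.

| Register | Ideal logit |
|---|---|
| witness | $\log W(y\mid\hat z^k)$ |
| symbol in $D$ | $\log V(y\mid\hat\sigma)$ |
| share | $\Lambda K\,W(y\mid\hat z^k)$ |
| bit | $\Lambda K\,\bar g\,y\,\hat b$ |
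| symbol in $T_r$ | $-\Lambda K\,[\psi(y)^2-2\psi(y)\psi(\hat c)+1]$ |
| broadcast $\rho$ | $3^{-\rho}K\,\mathbf 1\{y=\hat c\}$ |
| play | $\beta$ times the expectation in Lemma 2(2), given the visible shares and witnesses |

Registers of the first two types are *soft*: they sample from $W$ and $V$. All the others are *hard*: at every signal, the ideal logit has a unique maximizer. For a play register this is $\vartheta^j$ of the visible shares. For the remaining hard registers it is the value read. We choose $\Lambda$ so that the maximizer leads by at least $K$ for shares, bits and travelling symbols.

### 3.4. Proof of Convergence

Stability needs care, because agents also learn at signals that arise only through mistakes. Beliefs at such signals are very sensitive to the table, and entries of the Jacobian can grow with $\beta$. The next lemma bounds its spectrum nonetheless. Asymptotic notation refers to $\beta\to\infty$, and *negligible* means at most $\exp(-\Omega(\sqrt\beta))$.

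**Lemma 3.** *Consider games indexed by $\beta$ whose action sets are fixed products of registers. Suppose that $\beta r^j=\sum_\rho f_\rho(a_\rho,\bar a^j)$, summed over the registers of $j$, with $f_\rho=O(\beta)$. Let $Q_\beta$ be fixed points with the following properties.*

1. *Each register $\rho$ satisfies one of two conditions. Either at every signal one value is chosen with all but negligible probability, or, conditionally on each signal, the vector $f_\rho(\cdot,\bar a^j)$ is constant outside an event of negligible probability.*
2. *There are a fixed $n$ and a joint action $a^*$ with $P_{Q_\beta}^n(a,a^*)=\Omega(1)$ for all $a$.*

*Then $Q_\beta$ is attracting for all large $\beta$.*

*Proof.* Every table in the range of $\mathcal H$ has the form $\beta Q^j(a^j,s)=\sum_\rho\phi_\rho(a_\rho,s)$. Under such a table the registers are drawn independently, with laws $\pi_\rho(\cdot\mid s)\propto\exp\phi_\rho(\cdot,s)$. On arrays $\phi$, the operator $\mathcal H$ induces the map

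$$\Phi_\rho(y,s)=\mathbb E\big[f_\rho(y,\bar a^j)\mid\bar a^j_-=s\big].\tag{5}$$

The maps $\mathcal H$ and $\Phi$ compose the same two maps, from tables to arrays and from arrays to tables, in opposite orders. Their Jacobians therefore have the same nonzero eigenvalues. Let $J$ be the Jacobian of $\Phi$ at the fixed point.

For a coordinate $i=(\rho,y,s)$, let $p_i$ be the stationary probability of the signal $s$, and let $\omega_i=\pi_\rho(y\mid s)(1-\pi_\rho(y\mid s))$. Write $P=P_{Q_\beta}$ and let $m$ be its stationary law, so that $\Pi(a_-,a)=m(a_-)P(a_-,a)$. We have

$$\partial_i\log P(a_-,a)=\mathbf 1\{\bar a^j_-=s\}\,\big(\mathbf 1\{a_\rho=y\}-\pi_\rho(y\mid s)\big).$$

This gives two bounds:

$$|\partial_i\log\Pi|=O(1),\qquad\|\partial_i\Pi\|_1=O(p_i\omega_i).\tag{6}$$

For the first, the Markov chain tree theorem says that $m(a)$ is proportional to the sum, over spanning trees directed towards $a$, of the product of the transition probabilities on the tree. Each factor has logarithmic derivative at most one in absolute value, and the number of factors is fixed.

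For the second, note that $\sum_{a_-,a}m(a_-)|\partial_iP(a_-,a)|=2p_i\omega_i$ and $\partial_im=\sum_{t\ge0}(m\,\partial_iP)P^t$. The vector $m\,\partial_iP$ has total mass zero. By property 2, the series converges geometrically, uniformly in $\beta$.

Differentiating Eq. (5) gives

$$J_{ii'}=\mathrm{Cov}\big(f_\rho(y,\bar a^j),\ \partial_{i'}\log\Pi\ \big|\ \bar a^j_-=s\big).$$

Let $\beta d_i$ be the conditional mean absolute deviation of $f_\rho(y,\bar a^j)$ given $s$, so that $d_i=O(1)$. By Eq. (6),

$$|J_{ii'}|\le C\beta\,\min\Big\{d_i,\ \frac{p_{i'}\omega_{i'}}{p_i}\Big\}\le C\beta\,\sqrt{\frac{p_{i'}}{p_i}}\,\sqrt{d_i\,\omega_{i'}} .$$

After conjugation by $\mathrm{diag}(\sqrt{p_i})$, the matrix $J$ is dominated entrywise by the rank-one matrix $C\beta\sqrt{d_i\omega_{i'}}$. Its spectral radius is thus at most $C\beta\sum_i\sqrt{d_i\omega_i}$. By property 1, one of $d_i$ and $\omega_i$ is negligible for each $i$. The spectral radius therefore tends to zero. ∎

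**Proposition 1.** *For large $\beta$, the games $\Gamma_\beta$ have fixed points that satisfy the hypotheses of Lemma 3. The stationary law of their play registers converges to the law of $\theta$ in Lemma 2.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *For every pairwise game $\Gamma$ on a connected graph $G$,*

$$\mathcal O(\Gamma)=\begin{cases}\mathrm{NE}&\text{if }G\text{ is bipartite},\\ \mathrm{CE}_G&\text{otherwise.}\end{cases}$$

*In the second case, let $\mu\in\mathrm{CE}_G$ and $\epsilon>0$. For every sufficiently large $\beta$, some $\epsilon$-refinement has an attracting fixed point whose outcome is within $\epsilon$ of $\mu$. MF-$Q$ converges to this fixed point with positive probability from every initialization.*

*Proof.* We first show that $\mathcal O(\Gamma)\subseteq\mathrm{CE}_G$ on every graph. Take a fixed point of an $\epsilon$-refinement, with underlying joint action $x$. Put

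$$q(y,s)=\mathbb E[r^j(y,\bar x^j)\mid s],\qquad\Delta(y,s)=\max_{y'}q(y',s)-q(y,s).$$

Every labelled copy of $y$ has $Q$-value within $\epsilon$ of $q(y,s)$, and all actions of $j$ have equally many copies. Hence $\mathbb P(x^j=y\mid s)\le\exp(-\beta(\Delta(y,s)-2\epsilon))$, which gives

$$\mathbb E\,\Delta(x^j,s)\le2\epsilon+|\mathcal A^j|/\beta .$$

The signal $s$ of $j$ determines the signals of all agents in $\mathcal D(j)$, and none of these agents is a neighbor of $j$. So $x^{\mathcal D(j)}$ and $\bar x^j$ are independent given $s$. The left side of Eq. (1) thus equals $\mathbb E\,q(x^j,s)$, and the right side is at most $\mathbb E\max_yq(y,s)$. Eq. (1) follows in the limit.

Suppose that $G$ is bipartite. By Theorem 1, every point of $\mathcal O(\Gamma)$ is a product law, and a product law in $\mathrm{CE}$ is a Nash equilibrium. Conversely, let $p\in\mathrm{NE}$, and let $q^j(y)$ be the reward of $y$ against $p$. The laws

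$$p^j_\beta(y)\propto\big(p^j(y)+\beta^{-1}\big)\exp(\beta q^j(y))$$

converge to $p^j$. Let $q^j_\beta(y)$ be the reward of $y$ against $p_\beta$. Give each agent one label, and add to action $y$ the bonus

$$q^j(y)-q^j_\beta(y)+\beta^{-1}\log\big(p^j(y)+\beta^{-1}\big).$$

The bonus tends to zero and makes $p_\beta$ a logit equilibrium. By Theorem 1, $p\in\mathcal O(\Gamma)$.

Suppose that $G$ is not bipartite. Apply Lemma 2 with $\epsilon/2$ and form $\Gamma_\beta$. For large $\beta$, Proposition 1 supplies a fixed point whose outcome is within $\epsilon$ of $\mu$. It is attracting by Lemma 3, and Lemma 1 gives convergence with positive probability. Letting $\epsilon\to0$ shows that $\mathrm{CE}_G\subseteq\mathcal O(\Gamma)$. ∎

## 4. Related Work

Convergence statements for MF-$Q$ (Yang et al., 2018) and for its multi-type extension (Subramanian et al., 2020) concern Nash $Q$-values. They assume a vanishing temperature, and a global optimum or saddle point in every stage game. We assume neither. Subramanian et al. (2022) discuss the delay and replace the old mean action by a prediction. Muller et al. (2022) design algorithms for correlated equilibria of mean field games. We know of no earlier characterization of the outcomes of MF-$Q$ itself.

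Fixed points such as those of Eq. (3) are familiar from learning under partial observation (Singh et al., 1994). They are close to the subjective equilibria of Yongacoglu et al. (2022). Their link to correlated equilibrium follows the reasoning of Aumann (1987), and Dudebout & Shamma (2014) prove a related inclusion for empirical-evidence equilibria. The splitting of a synchronous chain into two sublattices is also classical (see Lebowitz et al., 1990). Our main contribution is the converse inclusion, with stability, on every graph with an odd cycle.

The closest result on attainability is the folk theorem of Askenazi-Golan et al. (2024). There, $Q$-learners can lock into strict subgame-perfect equilibria of a repeated game with perfect monitoring. That mechanism uses future rewards, since myopic best responses to a public history give only mixtures of Nash equilibria. Theorem 2 leaves this convex hull with discount factor zero. Regret matching (Hart & Mas-Colell, 2000) approaches the set $\mathrm{CE}$, whereas we stabilize a prescribed point of it.

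Correlation without a mediator has been obtained from imperfect monitoring (Lehrer, 1991) and from private communication among at least four or five players (Bárány, 1992; Gerardi, 2004). Those players have perfect recall, and the protocols are equilibria of an extensive game. Our protocol has to be a stable state of Eq. (2). It borrows additive secret sharing, the clause–variable test (Fortnow et al., 1994), and the use of correlated reports to reward truthful messages (Crémer & McLean, 1988; Miller et al., 2005). Lemma 1 adapts the standard analysis of reinforced processes (Benaïm, 1997).

## 5. Examples

### 5.1. Ising Model

**Environment.** Spins $a^j=\pm1$ lie on a square torus of even side, such as the $20\times20$ torus. The reward is $\frac\lambda2a^j\sum_{k\in\mathcal N(j)}a^k$ with $\lambda>0$, and the temperature is $\tau=1/\beta$.

**Results.** By Theorem 1, the fixed points have independent spins, and they correspond to the solutions of the Curie–Weiss equations

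$$m^j=\tanh\Big(\frac\lambda{2\tau}\sum_{k\in\mathcal N(j)}m^k\Big).\tag{7}$$

For $\tau\ge2\lambda$, taking $j$ with the largest $|m^j|$ shows that the only solution is zero. For $\tau<2\lambda$ there are uniform solutions $\pm m$ with $m>0$.

These two solutions are attracting. The operator $\mathcal H$ factors through the vector of mean spins, so its Jacobian has the same nonzero eigenvalues as that of the map in Eq. (7). The spectral radius is $(2\lambda/\tau)(1-m^2)$, which is less than one by strict concavity of $\tanh$ on $(0,\infty)$.

The Gibbs measure whose single-site conditional laws are the Boltzmann responses to these rewards has coupling $\lambda/2$. Its spins are dependent, and its critical temperature on the infinite lattice is $\lambda/\log(1+\sqrt2)\approx1.13\lambda$ (Onsager, 1944). MF-$Q$ can instead converge to an ordered state at every temperature below $2\lambda$. The agreement with Monte Carlo simulation that Yang et al. (2018) observe in finite runs is therefore not explained by the fixed points of this rule.

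### 5.2. Three Identical Agents

**Environment.** Three agents on a triangle share six actions $(x,c)\in\{-1,0,1\}\times\{\pm1\}$. The pair reward is zero when $x=0$. Otherwise it is $-1$, $2$ or $-5$ according as $xx'=1$, $0$ or $-1$, where $x'$ is the neighbor's move. The coin $c$ affects no reward. This example uses no private labels and no perturbation.

**Results.** Consider tables that are common to the agents and depend only on $x$ and on the mean $\bar c$ of the neighbors' previous coins. Under such a table, the coins of each round are fair, mutually independent, and independent of that round's moves. So $\mathcal H$ preserves this class of tables. If the neighbors follow the rule $x=\bar c$, the expected rewards are:

| | $x=-1$ | $x=0$ | $x=1$ |
|---|---|---|---|
| $\bar c=-1$ | $1/2$ | $0$ | $-3/2$ |
| $\bar c=0$ | $-1/2$ | $0$ | $-1/2$ |
| $\bar c=1$ | $-3/2$ | $0$ | $1/2$ |

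The rule is a strict best response to itself. For large $\beta$, the operator $\mathcal H$ thus preserves the set of tables in this class within $1/8$ of the one displayed. Brouwer's theorem gives a fixed point. It is attracting by Lemma 3, applied with $n=2$ and with zero reward term for the coin.

As $\beta\to\infty$, the law of $x$ tends to the uniform law on eight profiles: $\pm(1,1,1)$ and the six profiles with exactly one nonzero entry. None of these differs from $(1,1,1)$ in exactly one coordinate. So a product law supported on them that charges $(1,1,1)$ is the point mass there, which is not a Nash equilibrium. The limit lies outside the closed convex hull of $\mathrm{NE}$, and so does the outcome for every large $\beta$.

## 6. Conclusions

We determined the low-temperature outcomes of MF-$Q$ with a delayed mean action, up to duplicated actions and vanishing perturbations. They are the Nash equilibria on bipartite graphs and the polytope $\mathrm{CE}_G$ on all other connected graphs. The general construction uses large, agent-specific label sets and a perturbation that depends on the target and the temperature. It gives no useful bound on the probability of reaching a particular limit. Section 5.2 shows that correlation also arises with identical agents and a shared action set, but we have not characterized the outcomes under that restriction.

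## A. Proof of Lemma 1

Let $X_t=(a_{t-1},a_t)$, and let $m_t$ be the empirical law of $X_1,\dots,X_t$. For a positive law $m$ on pairs, put

$$R(m)^j(y,s)=\mathbb E_m[r^j\mid a^j=y,\ \bar a^j_-=s].$$

Eq. (2) computes sample averages, so $Q_t=R(m_t)$ whenever $m_t$ is positive. Also $\mathcal H=R\circ\Pi$, because $a^j$ and $\bar a^j$ are independent given the signal. With $\xi_t=\delta_{X_{t+1}}-\Pi(Q_t)$,

$$m_{t+1}=m_t+\frac{\Pi(Q_t)-m_t+\xi_t}{t+1}.\tag{8}$$

**The noise.** The tables stay in a fixed compact box. Let $\tilde P_Q$ be the kernel of the chain of pairs. The Poisson equation $g_Q(X)-(\tilde P_Qg_Q)(X)=\delta_X-\Pi(Q)$ has a solution that is bounded and Lipschitz in $Q$ on this box. Write $H_t=\tilde P_{Q_t}g_{Q_t}$. Then

$$\xi_t=\big[g_{Q_t}(X_{t+1})-H_t(X_t)\big]+\big[H_t(X_t)-H_{t+1}(X_{t+1})\big]+\big[H_{t+1}-H_t\big](X_{t+1}).$$

Divide by $t+1$ and consider tails of the resulting series beyond time $n$.

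* The first bracket is a bounded martingale difference. By Doob's inequality, the supremum of its tails is $O(n^{-1/2})$ in mean.
* The second contributes $O(1/n)$, by summation by parts.
* The third is $O(\|Q_{t+1}-Q_t\|)$. The $i$-th update of an entry has size $O(1/i)$ and occurs no earlier than round $i$. The contribution is $O\big(\sum_i 1/(i\max\{i,n\})\big)=O(n^{-1}\log n)$.

Hence $\zeta_t=\sum_{l\ge t}\xi_l/(l+1)$ exists and tends to zero almost surely. Given any history up to time $n$,

$$\mathbb E\sup_{t\ge n}\|\zeta_t\|=O(n^{-1/2}).\tag{9}$$

**Limits are fixed points.** By Kronecker's lemma, $m_t-t^{-1}\sum_{l<t}\Pi(Q_l)\to0$ almost surely. If $Q_t\to Q$, then $m_t\to\Pi(Q)$, which is positive. Therefore $Q=R(\Pi(Q))$.

**Attracting fixed points are reached.** Let $Q_*$ be attracting, and put $m_*=\Pi(Q_*)$ and $F=\Pi\circ R$. The Jacobians of $F$ at $m_*$ and of $\mathcal H$ at $Q_*$ have the same nonzero eigenvalues. So there are a norm, a radius $\delta>0$ and $\alpha<1$ such that every law $m$ within $\delta$ of $m_*$ is positive and satisfies $\|F(m)-m_*\|\le\alpha\|m-m_*\|$.

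For large $n$, some path of length $n$ has $\|m_n-m_*\|\le\delta/4$, by the ergodic theorem for $P_{Q_*}$. Every finite path has positive probability under MF-$Q$. Given this path, Eq. (9) shows that $\sup_{t\ge n}\|\zeta_t\|\le(1-\alpha)\delta/4$ with positive probability, provided $n$ is large.

On this event put $Y_t=m_t-m_*+\zeta_t$. As long as $m_t$ is within $\delta$ of $m_*$, Eq. (8) gives

$$\|Y_{t+1}\|\le\Big(1-\frac{1-\alpha}{t+1}\Big)\|Y_t\|+\frac{2\|\zeta_t\|}{t+1}.$$

By induction, $\|Y_t\|\le\delta/2$ and $\|m_t-m_*\|\le\delta$ for all $t\ge n$. Since $\zeta_t\to0$, the same inequality gives $Y_t\to0$. Thus $Q_t\to Q_*$. ∎

## B. Proof of Lemma 2

**Step 1: strict incentives.** Let $q=2\prod_j|\mathcal A^j|$, and fix maps $\chi^j:\mathbb Z_q\to\mathcal A^j$ with fibers of equal size. Assign to each agent $k$ one neighbor as its *auditor*.

An action $\theta^j$ consists of a triple $n^j\in\mathbb Z_q^3$ and, for each agent $k$ that $j$ audits, a report $(i^k,y^k)\in\{1,2,3\}\times\mathbb Z_q$. The underlying action is $\chi^j(n^j_1+n^j_2+n^j_3)$. Agent $k$ and its auditor each receive a bonus $\epsilon/N$ when $n^k_{i^k}=y^k$. This defines an $\epsilon$-refinement.

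Draw $x\sim\mu$. Given $x$, draw the triples independently and uniformly among those with underlying actions $x^j$. Draw the indices $i^k$ independently and uniformly, and make all reports true. Call the resulting joint action $\theta_\circ$.

We claim that $\theta^j_\circ$ is the unique best response given $\theta_\circ^{\mathcal D(j)}$. Given $x$, any two entries of a triple are independent and uniform. The reports held in $\mathcal D(j)$ concern neighbors of $j$, who lie outside $\mathcal D(j)$, and they reveal at most one entry of each such triple. This has three consequences.

* The variable $\theta_\circ^{\mathcal D(j)}$ tells no more about $x$ than $x^{\mathcal D(j)}$ does. By Eq. (1), $x^j$ maximizes the expected original reward.
* A true report by $j$ earns its bonus surely. Any other report earns it with probability at most $1/q$.
* The index $i^j$ is held outside $\mathcal D(j)$ and remains uniform. Only the triple $n^j$ earns $j$'s own bonus surely.

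The claim follows.

**Step 2: full support.** For each distinct neighborhood $S$, define the *secret* $\theta_S=(\theta_\circ^j)_{j:\mathcal N(j)=S}$. Identify its support with a cyclic group $\mathbb G_S$. Fix a small $\delta>0$. Independently for each $S$, with probability $\delta^{N^{|S|}}$, replace $\theta_S$ by a uniform element of $\mathbb G_S$. The resulting family $(\tilde\theta_S)$ has full support. Let $\theta$ be the joint action that it encodes. Its law tends to that of $\theta_\circ$ as $\delta\to0$.

Condition on any value of $(\tilde\theta_S)_{S\subseteq\mathcal N(j)}$, and put $d=N^j$. At most $N-1$ neighborhoods lie strictly inside $\mathcal N(j)$. The conditioning event therefore has probability at least a constant times $\delta^{(N-1)N^{d-1}}$. The secret of $\mathcal N(j)$ is replaced with probability $\delta^{N^d}$, so its conditional probability of replacement tends to zero.

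If that secret is not replaced, the observation is a randomized function of $\theta_\circ^{\mathcal D(j)}$ that reveals $\theta^j_\circ$. The strict margin of Step 1 is then preserved. For $k\in\mathcal N(j)$, the set $\mathcal N(k)$ contains $j$ and so is not contained in $\mathcal N(j)$. The replacement of its secret is independent of the observation and has vanishing probability.

Thus, for small $\delta$, property 1 holds and $\theta^j$ is the unique best response at every value of the observation.

**Step 3: shares and witnesses.** Independently for each $S$, choose $(z_{S,k})_{k\in S}$ uniformly among the families in $\mathbb G_S$ with sum $\tilde\theta_S$. Put $z^k=(z_{S,k})_{S\ni k}$. The law $\nu$ of $z$ has full support. Let $\vartheta^j$ be the $j$-component of $\sum_{k\in\mathcal N(j)}z_{\mathcal N(j),k}$.

A proper subset of the shares of a secret is uniform and independent of all the secrets and of the shares of other secrets. Hence $z^{\mathcal N(j)}$ carries the same information about $\theta$ as $(\tilde\theta_S)_{S\subseteq\mathcal N(j)}$. By Step 2, property 2 holds at $\eta=0$. It consists of finitely many strict inequalities that are continuous in $\eta$, so it holds for small $\eta>0$. ∎

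## C. Proof of Proposition 1

Call an array $\phi$ *staged* if each $\phi_\rho(y,s)$ depends on $s$ only through the visible registers of the stage preceding that of $\rho$. Under a staged array, the chain splits into $L$ *threads*, each of which advances one stage per round. From a deterministic start the threads are independent, and in any one round different stages lie on different threads.

Passing to stationarity, as in Theorem 1, shows that the map $\Phi$ of Eq. (5) preserves staged arrays. From now on we follow one thread of the stationary chain, and a signal means the visible part of the preceding stage.

Let $\mathcal B$ be the compact convex set of staged arrays with

$$\|\phi_\rho-\phi^0_\rho\|_\infty\le\begin{cases}\beta^{-3}&\text{for soft registers},\\ \beta^{-1}&\text{for play registers},\\ 1&\text{for the other hard registers.}\end{cases}$$

We show that $\Phi(\mathcal B)\subseteq\mathcal B$ for large $\beta$. All estimates are uniform over $\phi\in\mathcal B$.

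A hard register *errs* if it does not take the maximizer of its ideal logit. Given any past, this has negligible probability. For a bit or a travelling symbol, the probability is $O(\exp(-K))$. Broadcast register $\rho$ takes each wrong value with probability $\Theta(\exp(-3^{-\rho}K))$.

**Step 1: partners read the same symbol.** Consider a pair in one of $B_2,\dots,B_M,D$, and let $j$ be one of its holders. We claim that, given any signal $s$ of $j$, the two sources agree with all but negligible probability.

This is trivial if the sources are the same register. Otherwise, by the reading rule, $j$'s source $\rho$ is the first register of its stage visible to $j$, and the partner's source $\rho'$ is not visible to $j$.

Let $E$ be the event that, since the last deal, a paired travel register or a broadcast register numbered at most $\rho$ has erred. Then $\mathbb P(E)=O(\exp(-3^{-\rho}K))$.

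The signal $s$ occurs if the dealt symbol is $s_\rho$, the event $E$ fails, and the later visible registers take their values in $s$. Every symbol is dealt with probability $\Omega(1)$. Hence

$$\mathbb P(s)=\Omega\Big(\exp\Big(-K\sum_{i>\rho}3^{-i}\Big)\Big)=\Omega\big(\exp(-3^{-\rho}K/2)\big),$$

and $\mathbb P(E\mid s)$ is negligible.

Given the stage before its own, the register $\rho'$ is independent of $s$. So its error probability given $s$ is negligible as well. Outside these two events, both sources show the dealt symbol. This proves the claim.

**Step 2: the stages $B_2,\dots,B_M$ and $D$.** Broadcast and soft registers have hard partners. By Step 1, given any signal, the partner takes the value predicted from the holder's own source with all but negligible probability. Hence $\Phi_\rho-\phi^0_\rho$ is negligible for these registers.

The shares and the bit in $D$ have soft partners. By Step 1, the conditional laws of these partners are within $O(\beta^{-3})$ of $W(\cdot\mid\hat z^k)$ and $V(\cdot\mid\hat\sigma)$. Using Eq. (4) for the bit, we get $\Phi_\rho-\phi^0_\rho=O(K\beta^{-3})$.

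**Step 3: the stage $T_0$.** Whatever came before it, the symbol of a deal has components $(\sigma,z)$ with law within $O(\beta^{-3})$ of $\mathrm{Unif}\otimes\nu$. With all but negligible probability, every source of the next deal shows this symbol. So the stage $D$ has, up to $O(\beta^{-3})$, the following *ideal law*:

* $(z,w)$ is distributed as in Lemma 2;
* $(b,c)$ is independent of $(z,w)$, with $b$ uniform and $c\sim V(\cdot\mid b)$.

The ideal law has full support and does not depend on $\beta$. The approximation therefore holds multiplicatively, and it holds for all conditional laws. Errors in $T_0$ are negligible. It follows that $\Phi_\rho-\phi^0_\rho=O(\beta^{-2})$ for the play registers. By Eq. (4), the difference is $O(K\beta^{-3})$ for the pair in $T_0$.

**Step 4: the stages $T_1,\dots,T_h$ and $B_1$.** A signal from $T_0$ includes play registers, which may show very unlikely values. We therefore condition on an arbitrary value $\theta$ of all the play registers.

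The play logits are within $\beta^{-1}$ of the ideal ones, which depend only on $(z,w)$. Hence, up to a factor $1+O(\beta^{-1})$, the probability of $(z,w,b,c,\theta)$ is the ideal probability of $(b,c)$ times a function of $(z,w,\theta)$. Given $\theta$, the dealt pair $(b,c)$ thus has its ideal law up to $O(\beta^{-1})$.

The pair in $T_0$ is independent of $\theta$ given the stage $D$, and later errors are negligible given any past. So, given $\theta$, all copies of $b$ and $c$ through $B_1$ are correct with all but negligible probability.

Apart from play registers, a holder in these stages sees one bit, one symbol, or one of each. The last case occurs only for $v_{h+2}$ in $B_1$. Every such observation has conditional probability $\Omega(1)$. For travel registers, Eq. (4) now gives $\Phi_\rho-\phi^0_\rho=O(K/\beta)$. In $B_1$, the difference is negligible.

**Step 5: conclusion.** For large $\beta$, all these differences are smaller than the tolerances defining $\mathcal B$. By Brouwer's theorem, $\Phi$ has a fixed point in $\mathcal B$, and the corresponding table is a fixed point of $\mathcal H$. By Step 3, the law of its play registers converges to that of $\theta$ in Lemma 2.

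It remains to check the hypotheses of Lemma 3. Hard registers satisfy the first alternative of property 1. Soft registers satisfy the second, by Step 2.

For property 2, prescribe one value for each soft register. From any initial joint action, there is probability $\Omega(1)$ that for $2L$ rounds all soft registers take these values and no hard register errs. On this event, the symbols of a thread are determined from its first deal onward, and all its registers are determined from its second deal onward. Every thread passes two deals in $2L$ rounds. The joint action at time $2L$ is therefore a fixed profile $a^*$. ∎
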